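# A Short Proof of Frequency Bias for Input of Non-Uniform Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Basri et al. (2020) states that, in the Neural Tangent Kernel (NTK) model of a two-layer network, gradient descent fits a harmonic of frequency $\kappa$ on the circle in $\tilde O(\kappa^2/p^*)$ iterations, where $p^*$ is the minimum of a piecewise constant input density. Their argument goes through explicit eigenfunctions of the density-weighted kernel. We prove the theorem in a few lines without these eigenfunctions: the target divided by the density is, up to a scalar, an exact preimage of the target under the training operator. A second short argument recovers the logarithmic dependence on accuracy at high frequencies, and shows that each region converges at a rate proportional to its own density. With known eigenvalue asymptotics, the first argument also gives the conjectured $O(\kappa^d/p^*)$ bound on $\mathbb S^{d-1}$, for both shallow and deep kernels.

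## 1 Introduction

How long does a wide network take to learn a given frequency? For uniformly distributed input the NTK model gives a direct answer. Training is governed by a convolution, every harmonic is an eigenfunction, and the learning time is inversely proportional to the eigenvalue. For non-uniform input the harmonics are no longer eigenfunctions, and training mixes the frequencies.

Basri et al. (2020, Theorem 1) treat a piecewise constant density $p$ on the circle and the target $g(x)=\cos\kappa x$. Their theorem says that any given accuracy $\delta>0$ is reached in $\tilde O(\kappa^2/p^*)$ iterations. To obtain it they differentiate the eigenfunction equation six times, solve the resulting differential equation, and bound the amplitudes of the solutions across regions. They then estimate the tail of the expansion of $g$ in this basis.

We replace these steps by one identity. If $K$ is convolution with the kernel and $Kg=\mu g$, then the training operator $Tf=K(pf)$ satisfies
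$$T(g/p)=\mu g .$$
Gradient descent fits any function in the range of $T$ with error $O(1/t)$, and the theorem follows. The resulting bound, $3\kappa^2/(\eta p^*\delta)$ for learning rate $\eta$, holds at every frequency. It has no factor $\log\kappa$, and it depends on the density only through $p^*$.

The appendix of Basri et al. gives a finer estimate than their statement requires: once $\kappa\ge C(p)/\delta^2$, the iteration count is logarithmic in $1/\delta$. We prove this too, using one additional lemma. On the circle, our proofs use only Parseval's identity and the spectral theorem for self-adjoint operators.

We work in the same model as their proof, with infinite width and infinitely many samples. Their second theorem, which compares deep networks of finite width with the NTK, is a separate result that we neither use nor reprove.

## 2 Prior work

Frequency bias was observed by Rahaman et al. (2019), among others. Jacot et al. (2018) introduced the NTK, and Arora et al. (2019) related training speed to its spectrum. Basri et al. (2019) and Cao et al. (2019) derived rates as a function of frequency for uniform data.

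For non-uniform data, the only earlier proof of the theorem that we know is that of Basri et al. (2020). We use none of its intermediate results. In particular we avoid the equation $f''=-pf/(\pi\lambda)$, which is derived there under a symmetry assumption and does not hold for every eigenfunction: for uniform $p$, the constant eigenfunction violates it.

The closest subsequent work is that of Yu et al. (2023). They cancel the density by putting quadrature weights, such as weights proportional to $1/p$, into the loss. This changes the training algorithm, whereas here the division by $p$ occurs only in the analysis. Zhang et al. (2023) divide test functions by the square root of a density to compare the eigenvalues of weighted and unweighted ReLU kernels. Wang and Gu (2026) bound the learning times of Fourier modes in finite linear models through spectral measures.

Our tools are classical. Kernel gradient descent is the iteration of Landweber (1951). Its $O(1/t)$ error for targets in the range of the operator is the standard estimate under a *source condition* (Engl et al., 1996; Yao et al., 2007). Our lemma follows the familiar principle that an approximate eigenvector evolves almost like an exact one. What we add is the observation that a harmonic satisfies an explicit source condition under every density bounded below, together with the error decomposition (11) used in the lemma.

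## 3 Preliminaries

We parameterize $\mathbb S^1$ by angle. The NTK of a two-layer ReLU network with bias, as used by Basri et al. (2020), is the $2\pi$-periodic function
$$k(\theta)=\frac1{4\pi}(1+\cos\theta)(\pi-|\theta|),\qquad |\theta|\le\pi. \tag{1}$$
Let $p$ be a probability density with $p\ge p^*>0$, and define
$$Kf(x)=\int_{-\pi}^{\pi}k(x-z)f(z)\,dz,\qquad Tf=K(pf).$$
We write $\|f\|_2^2=\int|f|^2$ and $\|f\|_p^2=\int|f|^2p$. A statement about $\|\cdot\|$ without a subscript holds for each of these two norms.

**Eigenvalues of the convolution.** We have $Ke^{inx}=\mu_ne^{inx}$, where $\mu_n=\mu_{-n}=\int k(\theta)\cos n\theta\,d\theta$. These coefficients appear in Basri et al. (2019) with a different normalization, and are quick to compute. The integral $a_n=\int_{-\pi}^{\pi}(\pi-|\theta|)\cos n\theta\,d\theta$ equals $\pi^2$ for $n=0$, equals $4/n^2$ for odd $n$, and vanishes otherwise. Since $4\pi\mu_n=a_n+(a_{n-1}+a_{n+1})/2$,
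$$\pi\mu_n=\begin{cases}1+\pi^2/4 & n=0,\\ 1+\pi^2/8 & n=1,\\ \tfrac12\left[(n-1)^{-2}+(n+1)^{-2}\right] & n\ge2\text{ even},\\ n^{-2} & n\ge 3\text{ odd}.\end{cases} \tag{2}$$
Thus every $\mu_n$ is positive, and
$$n^{-2}\le\pi\mu_n\le4n^{-2}\qquad(n\ne0). \tag{3}$$

**Gradient descent.** In the NTK model, gradient descent on the loss $\frac12\|g-u\|_p^2$ is the iteration
$$u^{(0)}=0,\qquad u^{(t+1)}=u^{(t)}+\eta T(g-u^{(t)}).$$
Its residual is
$$r_t=g-u^{(t)}=S^tg,\qquad S=I-\eta T. \tag{4}$$
Expanding (4) in the eigenfunctions of $T$ gives the sum $\sum_i(1-\eta\lambda_i)^{2t}g_i^2$ that Basri et al. estimate.

Since $\langle Tf,h\rangle_p=\langle K(pf),ph\rangle_2$, the operator $T$ is self-adjoint and positive on $L^2(p)$. We make the usual assumption $0<\eta\le1/\lambda_{\max}(T)$, so that the spectrum of $S$ lies in $[0,1]$. Because $0\le k\le\frac12$, every $0<\eta\le2$ is admissible, whatever the density.

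## 4 Convergence of two-layer networks for non-uniform distributions

### 4.1 An explicit preimage of the target

The following estimate does not require $p$ to be piecewise constant.

**Proposition 1.** *If $Kg=\mu g$ with $\mu>0$, then for all $t\ge1$,*
$$\|g-u^{(t)}\|\le\frac{\|g\|}{e\,\eta\mu p^*t}.$$

*Proof.* We have $T(g/p)=Kg=\mu g$, and therefore
$$r_t=\frac1{\eta\mu}\,S^t(I-S)(g/p). \tag{5}$$
For $\sigma\in[0,1]$ we have $\sigma^t(1-\sigma)\le(1-\sigma)e^{-t(1-\sigma)}\le1/(et)$. By the spectral theorem,
$$\|S^t(I-S)f\|_p\le\frac{\|f\|_p}{et}\qquad\text{for all }f\in L^2(p). \tag{6}$$
Hence $\|r_t\|_p\le\|g/p\|_p/(e\eta\mu t)$. For the weighted norm, use $\|g/p\|_p\le\|g\|_p/p^*$. For the unweighted norm, use $\|g/p\|_p\le\|g\|_2/\sqrt{p^*}$ and $\|r_t\|_2\le\|r_t\|_p/\sqrt{p^*}$. ∎

### 4.2 Time to convergence

Suppose now that the circle is partitioned into arcs $R_1,\dots,R_l$ of arbitrary lengths, with $p=p_j$ on $R_j$. Put $p^*=\min_jp_j>0$ and $M=\max_jp_j/p^*$.

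**Theorem 1.** *Let $g(x)=\cos\kappa x$ for an integer $\kappa\ge1$, and let $0<\delta\le1$. Then $\|g-u^{(t)}\|<\delta$ under either of the following conditions:*
$$\text{(a)}\quad t\ge\frac{3\kappa^2}{\eta p^*\delta},\qquad\qquad \text{(b)}\quad t\ge2\left\lceil\frac{\pi\kappa^2}{\eta p^*}\left(\log\frac3\delta+\frac{8lM}{\delta\sqrt\kappa}\right)\right\rceil .$$

*Proof of (a).* Apply Proposition 1 with $\|g\|\le\sqrt\pi$ and $\mu=\mu_\kappa\ge1/(\pi\kappa^2)$, and note that $\pi^{3/2}/e<3$. ∎

This completes the proof of the theorem as Basri et al. state it: any given accuracy is reached in $O(\kappa^2/p^*)$ iterations.

Part (b) gives the finer dependence on $\delta$. For $\kappa\ge C(p)/\delta^2$, their appendix arrives at a count of order $\kappa^2/(\eta p^*)$ times a logarithm involving $\kappa$, $\delta$ and $p$. For $\kappa\ge(lM/\delta)^2$, part (b) gives
$$O\!\left(\frac{\kappa^2}{\eta p^*}\log\frac3\delta\right)$$
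with an absolute constant. Nothing is lost at lower frequencies either. For fixed $p$ and $\eta$, their truncation of the eigenfunction expansion leads to $\tilde O(\kappa^2+\delta^{-4})$ iterations. Part (b) implies this bound, because $\kappa^{3/2}/\delta\le\kappa^2+\delta^{-4}$. A bound polylogarithmic in $1/\delta$ at a *fixed* frequency is false in general (Appendix B).

Part (b) is proved in Appendix A. The idea is that the restriction of $g$ to $R_j$ behaves like an eigenfunction of $T$ with eigenvalue $\mu_\kappa p_j$. Lemma 1 there makes this precise, and summing it over the arcs gives
$$\big\|r_t-(1-\eta\mu_\kappa p)^tg\big\|\le\frac{10\,lM}{\sqrt\kappa}\qquad(\kappa\ge2M,\ t\ge0). \tag{7}$$

In particular, fix $p$ and $\eta$, and let $\kappa\to\infty$ with $\eta t/(\pi\kappa^2)\to s$. By (2) and (7), the relative error on $R_j$ tends to $e^{-sp_j}$. Each region is therefore learned on its own time scale $\kappa^2/p_j$, and the order $\kappa^2/p^*$ cannot be improved.

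### 4.3 Higher dimension

Basri et al. conjecture that a harmonic of frequency $\kappa$ on $\mathbb S^{d-1}$ is learned in $O(\kappa^d/p^*)$ iterations. The proof of Proposition 1 applies unchanged to any continuous positive semidefinite kernel on the sphere, with integrals taken against surface measure.

Take the kernel (1), with $\theta$ the angle between the two inputs. By the Funk–Hecke theorem, a spherical harmonic of degree $\kappa$ is an eigenfunction of $K$, with an eigenvalue that we again call $\mu_\kappa$. There are constants $c>0$ and $\kappa_0$, depending only on $d$, such that
$$\mu_\kappa\ge c\,\kappa^{-d}\qquad(\kappa\ge\kappa_0). \tag{8}$$
This is the case $\nu=\frac12$, $c_1\neq0$, $c_{-1}=0$ of Bietti and Bach (2021, Theorem 1); see also Basri et al. (2019). Substituting (8) in Proposition 1 gives the conjectured bound.

**Corollary 1.** *Let $p\ge p^*>0$ be any density on $\mathbb S^{d-1}$, let $g$ be a spherical harmonic of degree $\kappa\ge\kappa_0$, and let $\delta>0$. Then $\|g-u^{(t)}\|\le\delta\|g\|$ whenever $t\ge\kappa^d/(e\,c\,\eta p^*\delta)$.*

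## 5 Deep networks

The NTK of a fully connected ReLU network with at least three layers is also a continuous positive semidefinite function of the inner product of its inputs. Its eigenvalues satisfy $\mu_\kappa\sim C\kappa^{-d}$, where $C>0$ depends on $d$, the depth and the parity of $\kappa$ (Bietti and Bach, 2021, Corollary 3). The lower bound was obtained earlier by Geifman et al. (2020). Thus (8), and with it Corollary 1, holds for the deep NTK model, with $c$ and $\kappa_0$ depending also on the depth. Basri et al. (2020) predicted this rate from experiments.

## 6 Conclusion

The time needed to learn a harmonic under a non-uniform density can be bounded using a single eigenvalue of the uniform problem. Dividing the target by the density gives a source condition, at the cost of the factor $1/p^*$. On the circle, one Fourier estimate then gives the rate in each region and the logarithmic dependence on accuracy at high frequencies. We have not proved these two refinements in higher dimension or for deep kernels.

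## Appendix A: Local convergence rate and proof of Theorem 1(b)

Write $\mu=\mu_\kappa$, $g_j=\mathbf 1_{R_j}g$ and $\rho_j=1-\eta\mu p_j$. Since $p^*\le1/(2\pi)$, both of our norms satisfy
$$\|f\|\le\|f\|_p/\sqrt{p^*}. \tag{9}$$

**Lemma 1.** *If $\kappa\ge2M$, then $0\le\rho_j\le1$, and for all $t\ge0$,*
$$\|S^tg_j-\rho_j^tg_j\|_p\le10M\sqrt{p^*/\kappa}.$$

*Proof.* Since $k\ge0$, we have $T1=Kp\ge\mu_0p^*\ge p^*$ pointwise. Hence $\lambda_{\max}(T)\ge p^*$ and $\eta p^*\le1$. By (3), $\eta\mu p_j\le M\mu\le2M/\kappa^2\le1$, so $\rho=\rho_j$ lies in $[0,1]$.

Because $S$ is a real operator, it suffices to prove the estimate with $g_j$ replaced by $f=\mathbf 1_{R_j}e^{i\kappa x}=\sum_n\hat f_ne^{inx}$. Define
$$h=\sum_{n\in\mathbb Z}c_n\hat f_ne^{inx},\qquad c_n=\frac{\mu_n-\mu}{\mu_n+\mu}, \tag{10}$$
so that $(K-\mu)f=(K+\mu)h$. We bound the error in terms of $h$, and then show that $h$ is small.

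Since $pf=p_jf$,
$$(\rho I-S)f=\eta p_j(K-\mu)f=\eta p_j(K+\mu)h=(I-S)\frac{p_jh}{p}+(1-\rho)h. \tag{11}$$
Apply $Q=\sum_{s=0}^{t-1}\rho^{t-1-s}S^s$ to (11). The left side becomes $\rho^tf-S^tf$. Both $Q(I-S)$ and $(1-\rho)Q$ have norm at most $1$ on $L^2(p)$. Indeed, for $\sigma\in[0,1]$ the nonnegative sum $\sum_{s<t}\rho^{t-1-s}\sigma^s$ is at most each of the geometric sums $\sum_{s<t}\sigma^s$ and $\sum_{s<t}\rho^s$. Therefore
$$\|S^tf-\rho^tf\|_p\le\|p_jh/p\|_p+\|h\|_p\le2M\sqrt{p^*}\,\|h\|_2. \tag{12}$$

To estimate $h$, put $\nu_n=(\pi\mu_n)^{-1/2}$. By (2), $0<\nu_0<1$, and $|n|-1\le\nu_n\le|n|$ for $n\neq0$. Hence $|\nu_n-\nu_\kappa|\le2|n-\kappa|$ for every integer $n$. Also $\nu_\kappa\ge\kappa/2$ by (3). It follows that
$$|c_n|=\frac{|\nu_n^2-\nu_\kappa^2|}{\nu_n^2+\nu_\kappa^2}\le\frac{2|\nu_n-\nu_\kappa|}{\nu_n+\nu_\kappa}\le\frac{8|n-\kappa|}{\kappa}.$$
Moreover $|c_n|\le1$ and $c_\kappa=0$. Integrating over the arc $R_j$ gives $|\hat f_n|\le1/(\pi|n-\kappa|)$ for $n\ne\kappa$. By Parseval's identity,
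$$\|h\|_2^2=2\pi\sum_n|c_n\hat f_n|^2\le\frac4\pi\sum_{m\ge1}\min\Big\{\frac8\kappa,\frac1m\Big\}^2\le\frac4\pi\int_0^\infty\min\Big\{\frac8\kappa,\frac1y\Big\}^2dy=\frac{64}{\pi\kappa}.$$
Thus $\|h\|_2\le5/\sqrt\kappa$, and (12) completes the proof. ∎

Summing the lemma over $j$ and applying (9) gives (7).

*Proof of Theorem 1(b).* If $\kappa<2M$, then $8lM/\sqrt\kappa\ge1$ and condition (b) implies condition (a). So assume $\kappa\ge2M$. Let $t_0$ be the ceiling in (b), and write $t=t_0+s$ with $s\ge t_0$. By (3),
$$\tau:=\eta\mu p^*t_0\ \ge\ \log\frac3\delta+\frac{8lM}{\delta\sqrt\kappa}\ \ge\ 1.$$
We have $g/p=\sum_jg_j/p_j$, with $0\le\rho_j^s\le e^{-\tau}$ and $\|g/p\|_p\le\sqrt{\pi/p^*}$. Lemma 1 therefore gives
$$\|S^s(g/p)\|_p\le\frac1{\sqrt{p^*}}\left(\sqrt\pi\,e^{-\tau}+\frac{10\,lM}{\sqrt\kappa}\right).$$
By (5), $r_t=(\eta\mu)^{-1}S^{t_0}(I-S)S^s(g/p)$. Applying (6) and (9),
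$$\|r_t\|\le\frac1{e\tau}\left(\sqrt\pi\,e^{-\tau}+\frac{10\,lM}{\sqrt\kappa}\right)\le e^{-\tau}+\frac{4\,lM}{\tau\sqrt\kappa}\le\frac\delta3+\frac\delta2<\delta.\qquad∎$$

## Appendix B: The dependence on accuracy at a fixed frequency

This remark is not needed for Theorem 1. It shows that the $\tilde O$ in the original statement cannot be read as a polylogarithmic dependence on $1/\delta$ at every frequency.

Fix $\kappa$ and $\eta$, and let $p$ have a jump at a point where $g\neq0$. Suppose that every accuracy $\delta$ were reached in a number of steps polylogarithmic in $1/\delta$. The two norms are equivalent and $\|r_t\|_p$ is nonincreasing, so $\|r_t\|_p$ would decay faster than every power of $t$. The series
$$w=\eta^2\sum_{t\ge0}(t+1)S^tg$$
would then converge in $L^2(p)$, and telescoping would give $T^2w=g=T\big(g/(\mu_\kappa p)\big)$.

Every $\mu_n$ is positive, so $T$ is injective. Hence $Tw=g/(\mu_\kappa p)$ almost everywhere. This is impossible, because $Tw$ is continuous and $g/p$ has a jump.
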